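\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\onecolumn
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Db}{\overline{\Delta}}

\begin{document}
\title{On the Critical Size of Discrete Time Status Updating Systems with Geometric FCFS Servers in Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study a slotted system in which a Bernoulli source sends updates through any number of FCFS servers with geometric service times, and at most $c$ packets may be unacknowledged. Acknowledgments may pass through further geometric servers and a constant delay. We obtain the stationary distribution of the age of information (AoI) explicitly for every size $c$. For every strictly increasing convex age cost of polynomial growth, we prove that the expected cost is unimodal in $c$ and in the arrival probability. Below a critical size $c^*$ it decreases in the arrival probability, and from $c^*$ on it has exactly one valley. The critical size, which can be infinite only if acknowledgments are queued, equals one plus the largest optimal size for a saturated source. This establishes for all such networks a dichotomy that Zhang and Xu proposed for a single queue. For the average AoI and a constant acknowledgment delay, the optimal size is within universal constant factors of $\tau/(1+\sigma)$, where $\tau$ and $\sigma$ are the mean and standard deviation of the unloaded round-trip time. It is asymptotic to $\theta^*\tau/\sigma$, with $\theta^*\approx1.043$, when $\sigma\to\infty$ and each server contributes a vanishing share of the variance.
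\end{abstract}

\section{Introduction}

The age of information (AoI) measures how old the newest update held by a destination is; see \cite{survey} for a survey. A basic question is whether offering more updates makes the destination fresher. For the $M/M/1$ queue under first-come first-served (FCFS) service it does not, since the average AoI has a valley at load about $0.53$ \cite{kaul}. For the $M/M/1/1$ queue it always does \cite{costa}, although this fails for highly variable service times \cite{najm}. On a path with several hops, one must also decide how many updates to keep in transit. Open tandems were analyzed in \cite{kam}, and simulations for the age control protocol \cite{acp} indicate that this number should grow with the length of the path. A window on the packets in transit was analyzed in \cite{rizk} for a channel in which packets can overtake each other.

In discrete time, Zhang and Xu \cite{zx} derived the AoI distribution of the $Ber/Geo/1/\infty$ queue, and sizes 1 and 2 were treated in \cite{zhang}. From the two extreme sizes, paper \cite{zx} predicted a \emph{critical size} $c^*$: the average AoI should decrease in the load for $c<c^*$ and have a valley for $c\ge c^*$. It gave no proof and asked for the value of $c^*$. Recently, Cao \cite{cao} characterized the AoI of the single-server $G/G/1/C$ queue by recursions and reduced the choice of $C$ to a finite search. For one forward and one return geometric server, Moltafet et al.\ \cite{moltafet} found the average AoI with one and with two outstanding requests. To our knowledge, neither the AoI distribution of a multi-hop FCFS path with a general window nor a unimodality theorem for it has been available.

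In this paper, the size is an end-to-end window on a series of geometric FCFS servers with arbitrary rates and delayed acknowledgments. The $Ber/Geo/1/c$ queue is the simplest case. Theorem~\ref{T1} gives the AoI distribution for every size. Theorem~\ref{T2}, the main result, proves the dichotomy for every such system and every strictly increasing convex cost of polynomial growth. It also shows that the two questions above have the same answer: more arrivals always help exactly when the window does not exceed the largest optimal window of a saturated source. Theorem~\ref{T3} determines the magnitude of this window for the average AoI and a constant acknowledgment delay.

Several tools are known. The passage from system times and peak ages to the AoI distribution is from \cite{inoue,kosta}. Lemma~\ref{L1} is a version, with interarrival times included, of the product form for sojourn times in cyclic queues \cite{bkk,daduna}. Lemma~\ref{L2} is a two-particle form of the determinantal kernels in \cite{dw,johansson}, and Lemma~\ref{L5} is an instance of variation diminishing \cite{karlin}. We prove each in the form needed. The main new steps are a representation of the AoI tail by a kernel that involves neither the size nor the arrival probability, and a convexity property of this kernel.

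Section~\ref{s2} describes the model, and Section~\ref{s3} derives the AoI distribution. The dichotomy is proved in Section~\ref{s4}, and the critical size is estimated in Section~\ref{s5}. Section~\ref{s6} gives examples, including the values of $c^*$ requested in \cite{zx}. Section~\ref{s7} concludes.

\section{System Model and Problem Formulation}\label{s2}

Events occur at integer times. A packet passes through servers $1,\dots,N$, where $N\ge1$, and is then delivered. Its acknowledgment passes through servers $N+1,\dots,M$, where $M\ge N$, and reaches the source after a further $d\ge0$ slots. Each server is FCFS with unlimited waiting room. All service times are independent, and those of server $i$ are distributed as $S_i$, where
\[
\Pr\{S_i=k\}=\gamma_iq_i^{k-1}\quad(k\ge1),\qquad q_i=1-\gamma_i\in(0,1).
\]
At each integer time, the source independently generates a packet with probability $p\in(0,1]$. Acknowledgments arriving at that time are processed first. The packet is admitted if fewer than $c$ admitted packets are unacknowledged, and is discarded otherwise. We call $c\ge1$ the \emph{size}, and call the source \emph{saturated} if $p=1$. The system starts empty. The case $M=N=1$, $d=0$ is the $Ber/Geo/1/c$ queue of \cite{zx}. The case $N=1$, $M=2$, $d=0$, $p=1$ is the zero-wait model of \cite{moltafet} with $c$ requests.

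Let $A_n=D_{n,0}$ be the generation time of the $n$th admitted packet. Let $D_{n,i}$ be the time at which this packet or its acknowledgment leaves server $i$, with $D_{0,i}=-\infty$ for $1\le i\le M$. Then
\begin{align}
D_{n,i}&=\max(D_{n,i-1},D_{n-1,i})+S_{n,i},\label{rec}\\
A_{n+c}&=\max(D_{n,M}+d,\ A_{n+c-1}+1)+G_n.\label{src}
\end{align}
Here the $G_n$ are independent of the service times and are independent copies of $G$, where $\Pr\{G=j\}=p(1-p)^j$ for $j\ge0$. The AoI at time $k$ is $a(k)=k-\max\{A_n:D_{n,N}\le k\}$. The stationary AoI $\Delta$ is defined by
\[
\Pr\{\Delta=x\}=\lim_{K\to\infty}\frac{|\{1\le k\le K:a(k)=x\}|}{K}.
\]
We will see that the limit exists almost surely. A cost $\psi$ on the positive integers is \emph{admissible} if it is strictly increasing, convex and of at most polynomial growth. We study $J(c,p)=\E\psi(\Delta)$, and write $\Db(c,p)$ when $\psi(x)=x$.

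The results are expressed through travel times in the \emph{empty} system. With all summands independent, put
\[
T=S_1+\dots+S_N,\qquad R_0=S_{N+1}+\dots+S_M+d,\qquad R=R_0+G,\qquad L=T+R,
\]
and let $U$ be an independent copy of $T$. For $t\in\mathbb Z$, let $w(t)=\Pr\{T=t\}$, $W(t)=\Pr\{T\le t\}$, $\Wb=1-W$ and $w'(t)=w(t+1)-w(t)$. We write $\delta^2f(t)=f(t+1)-2f(t)+f(t-1)$ and $z=(1-p)/p$. \emph{Throughout, $\binom uk=0$ for every integer $u<k$, including negative $u$.} For $c\ge0$, define
\begin{equation}\label{gh}
g_c(t)=\E\binom{t+R}{c},\qquad h_c=\E\binom Lc=\sum_tg_c(t)w(t)>0 .
\end{equation}
Then $g_{c+1}(t+1)-g_{c+1}(t)=g_c(t)$, and $g_c(t)$ decays at least geometrically as $t\to-\infty$.

\section{AoI of Status Updating System with General Size}\label{s3}

As observed in \cite{zx}, discarding makes the gaps between admitted packets depend on the state of the system. We therefore include these gaps in the state. Put $D_{n,M+1}=A_{n+c}-d+1$ and $S_{n,M+1}=G_n+1$. Then (\ref{src}) becomes (\ref{rec}) with $i=M+1$, so the source acts as one more server, with $\gamma_{M+1}=p$. Let $V_{n,i}=D_{n,i}-D_{n,i-1}$ and $Y_n=A_n-A_{n-1}$. The vectors
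\[
X_n=(V_{n,1},\dots,V_{n,M+1};\,Y_{n+1},\dots,Y_{n+c})
\]
form a Markov chain on the positive integer vectors $(v;y)$ that satisfy
\begin{equation}\label{con}
y_1+\dots+y_c=v_1+\dots+v_{M+1}+d-1 .
\end{equation}

\begin{Lemma}\label{L1}
The chain has a single recurrent class, which it enters almost surely. Its stationary probabilities are $Z^{-1}\prod_{i=1}^{M+1}\Pr\{S_i=v_i\}$, where $Z=\E\binom{L-1}{c-1}$.
\end{Lemma}

\begin{IEEEproof}
Move packet $n+1$ through the servers one at a time. At server $i$, let $v=V_{n,i}$, and let $y$ be the gap between packets $n$ and $n+1$ at the entrance. By (\ref{rec}), the new sojourn time and the gap at the exit are
\[
v'=(v-y)^++S_{n+1,i},\qquad y'=(y-v)^++S_{n+1,i}.
\]
This step keeps $v-y$ and replaces $\min(v,y)$ by a fresh copy of $S_i$. Under the stated distribution, the other coordinates determine $v-y$. Given them, $\min(v,y)$ is distributed as $S_i$ by lack of memory. So each step preserves the distribution. After server $M+1$ the gap equals $Y_{n+c+1}$, and moving it to the last coordinate gives $X_{n+1}$. The distribution is symmetric in the gaps, so it is stationary. Counting the solutions $y$ of (\ref{con}) gives $Z$.

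From any state, take $S_{n+1,1}$ so large that $D_{n+1,1}$ exceeds $A_{n+c}$ and all $D_{n,i}$. Let all other service times of packets $n+1,\dots,n+c+1$ equal 1. Then $X_{n+c+1}$ is a state that does not depend on $X_n$. Also, $D_{n-c,i}\le D_{n,i-1}$ gives $V_{n,i}\le S_{n-c+1,i}+\dots+S_{n,i}$ for $n>c$. Hence the chain visits a fixed finite set infinitely often, and so it visits that common state infinitely often.
\end{IEEEproof}

\begin{Lemma}\label{L2}
Let two packets enter the empty forward path at times $0$ and $y\ge1$, and let $V$ and $P$ be their delivery times. For all integers $t\le x$,
\begin{equation}\label{two}
\Pr\{V=t,\,P\le x\}=w(t)W(x-y)-w(x)W(t-y).
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Denote the right side by $H(t,x)$ for all $t,x$. The claim holds for zero servers, where $w$ is the unit mass at 0. Append a server with service probabilities $k(j)=\gamma q^{j-1}\mathbf 1\{j\ge1\}$. The new delivery times are $V+S$ and $\max(P,V+S)+S'$. For $t'\le x'$, the new left side is therefore
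\[
\sum_{t<t'}\ \sum_{x\ge t'}k(t'-t)k(x'-x)H(t,x).
\]
On the omitted square $t,x<t'$, the product $k(t'-t)k(x'-x)$ is symmetric in $(t,x)$ and $H$ is antisymmetric. Thus we may sum over all $t,x$. This convolves both $w$ and $W$ with $k$ and completes the induction.
\end{IEEEproof}

Define a kernel, which depends on the forward path only, by
\begin{equation}\label{kap}
\kappa_x(t)=C_x(t)+(x-t)^+w'(t)\Wb(x),\qquad C_x(t)=\sum_{j=t+1}^{x}w(j)\,w(x+t+1-j).
\end{equation}
Empty sums are zero, so $\kappa_x(t)=0$ for $t\ge x$.

\begin{Theorem}\label{T1}
For every system of Section~\ref{s2} and every integer $x\ge0$,
\begin{equation}\label{law}
\Pr\{\Delta>x\}=\frac1{h_c}\sum_{t\in\mathbb Z}g_c(t)K_x(t),\qquad K_x(t)=w(t)\mathbf 1\{t>x\}+\kappa_x(t).
\end{equation}
The average AoI is
\begin{equation}\label{mean}
\Db(c,p)=\frac1{h_c}\,\E\left[\max(T,U)\,g_c(T)+g_{c+1}(\min(T,U))-\binom{U-T+1}2g_{c-1}(T-1)\right].
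\end{equation}
\end{Theorem}

\begin{IEEEproof}
Let $V_n=D_{n,N}-A_n$ and $P_n=D_{n+1,N}-A_n=Y_{n+1}+V_{n+1}$. From delivery $n$ until just before delivery $n+1$, the AoI takes the values $V_n,\dots,P_n-1$. Lemma~\ref{L1} and the ergodic theorem give
\begin{equation}\label{occ}
\Pr\{\Delta=x\}=\frac{\Pr\{V_n\le x<P_n\}}{\E Y_n},
\end{equation}
where the right side refers to the stationary chain. By symmetry of the gaps, $\E Y_n=Z^{-1}\E\big[\frac Lc\binom{L-1}{c-1}\big]=h_c/Z$.

The number of ways to write an integer $u$ as an ordered sum of $c-1$ positive integers is $\binom{u+1}c-2\binom uc+\binom{u-1}c$. For $c=1$ this equals $\mathbf 1\{u=0\}$. By Lemma~\ref{L1}, with $t=v_1+\dots+v_N$,
\[
\Pr\{V_{n,i}=v_i\ (i\le N),\ Y_{n+1}=y\}=Z^{-1}\,\delta^2g_c(t-y)\prod_{i\le N}\Pr\{S_i=v_i\}.
\]
Given these values, $P_n$ is distributed as $P$ in Lemma~\ref{L2} when the first packet has service times $v_1,\dots,v_N$. Subtracting (\ref{two}) from $w(t)$ and putting $u=t-y$, we obtain
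\begin{equation}\label{parts}
h_c\Pr\{\Delta=x\}=\sum_u\delta^2g_c(u)\,I(u)=\sum_ug_c(u)\,\delta^2I(u),
\end{equation}
where
\[
I(u)=\sum_{t=u+1}^x\big[w(t)\Wb(x+u-t)+w(x)W(u)\big].
\]
The summation by parts is valid because $I$ is bounded and vanishes for $u\ge x$.

Since $I(x-1)=w(x)$, we have $\delta^2I(x)=w(x)$, and $\delta^2I(u)=0$ for $u>x$. For $u<x$, direct subtraction gives
\[
I(u+1)-I(u)=-C_x(u)-w(u+1)\Wb(x)+w(x)\big[(x-u)w(u+1)-W(u+1)\big].
\]
Taking one more difference and using $C_x(u-1)=C_{x-1}(u)+2w(u)w(x)$, we get
\[
\delta^2I(u)=C_{x-1}(u)-C_x(u)+w'(u)\big[(x-u-1)w(x)-\Wb(x)\big]=\kappa_{x-1}(u)-\kappa_x(u).
\]
Thus $\delta^2I=K_{x-1}-K_x$ everywhere. As $K_0=w$, summing (\ref{parts}) over the ages $1,\dots,x$ proves (\ref{law}).

For the mean, note that $\kappa_x=0$ for $x\le0$, that $\sum_xC_x(t)=\Wb(t)^2$, and that $\sum_x(x-t)^+\Wb(x)=\E\binom{U-t}2$. Hence
\begin{equation}\label{mean2}
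h_c\Db(c,p)=\sum_tg_c(t)\left[tw(t)+\Wb(t)^2+w'(t)\,\E\binom{U-t}2\right].
\end{equation}
The second term sums to $\E g_{c+1}(\min(T,U))$. The third sums to
\[
\E\left[g_c(T-1)\binom{U-T+1}2-g_c(T)\binom{U-T}2\right]
=\E\left[g_c(T)(U-T)^+-g_{c-1}(T-1)\binom{U-T+1}2\right].
\]
This proves (\ref{mean}).
\end{IEEEproof}

We will also need the infinite size limit. Let $p<\min_{i\le M}\gamma_i$ and $s=1-p$. Then $\E\binom{u+G}c=p\sum_{\ell\ge u}s^{\ell-u}\binom\ell c\le z^cs^{-u}$, with equality for $u\le c$. By dominated convergence, (\ref{law}) has a limit as $c\to\infty$, and (\ref{mean}) tends to
\begin{equation}\label{inf}
\Db(\infty,p):=\frac1{\E s^{-T}}\,\E\left[\left(\max(T,U)-p\binom{U-T+1}2\right)s^{-T}+z\,s^{-\min(T,U)}\right].
\end{equation}

\section{Critical Size of Status Updating System}\label{s4}

\begin{Theorem}\label{T2}
Fix the servers and the delay of Section~\ref{s2}, and an admissible cost $\psi$.

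(i) For each $p$, the sequence $J(\cdot,p)$ is unimodal: if $J(c,p)\le J(c+1,p)$, then $J(c+1,p)<J(c+2,p)$.

(ii) For each $c$, there is $p_c\in(0,1]$ such that $J(c,\cdot)$ is strictly decreasing on $(0,p_c]$ and strictly increasing on $[p_c,1]$. Moreover, $1=p_1\ge p_2\ge\cdots$.

(iii) Let $k^*$ be the largest minimizer of $J(\cdot,1)$, with $k^*=\infty$ if there is none. Then $p_c=1$ if and only if $c\le k^*$. That is, the critical size is
\begin{equation}
c^*=k^*+1 .
\end{equation}

(iv) If $p<1$, then $J(c,p)>\min_{1\le k\le c}J(k,1)$. If $M=N$, then $k^*$ is finite, and so $(k^*,1)$ minimizes $J$ over all sizes and arrival probabilities.
\end{Theorem}

By (ii), the dichotomy also holds when $p$ is restricted to an interval $(0,p_0]$. The critical size is then $\inf\{c:p_c<p_0\}$.

The proof needs a property of $w$ that goes one order beyond log-concavity.

\begin{Lemma}\label{L3}
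The ratio $r(t)=w(t+1)/w(t)$, $t\ge N$, is nonincreasing and convex. It is strictly decreasing if $N\ge2$.
\end{Lemma}

\begin{IEEEproof}
For $N=1$ the ratio is constant. For the induction step, shift all supports to start at 0. Appending a server gives $\hat w(t)=q\hat w(t-1)+\gamma w(t)$. The new ratio is $q+u(t)$, where $u(t)=\gamma w(t+1)/\hat w(t)>0$. We have
\[
u(0)=r(0),\qquad u(t)=r(t)\frac{u(t-1)}{u(t-1)+q}\quad(t\ge1).
\]
Thus $u(1)<u(0)$, and by induction on $t$ the sequence $u$ is strictly decreasing. Put $b(0)=0$ and $b(t)=u(t)/u(t-1)\in(0,1)$ for $t\ge1$. Then $r=u+qb$.

Suppose that $t\ge1$ is the first index with $\delta^2u(t)<0$, and write $a=b(t)$. Dividing by $u(t)$ gives $b(t+1)<2-1/a$. Also $b(t-1)\le1/(2-a)$. This is clear for $t=1$ and follows from $\delta^2u(t-1)\ge0$ otherwise. Therefore
\[
\delta^2b(t)<2-\frac1a-2a+\frac1{2-a}=-\frac{2(1-a)^3}{a(2-a)}<0 .
\]
Then $\delta^2r(t)=\delta^2u(t)+q\,\delta^2b(t)<0$, contrary to the convexity of $r$.
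\end{IEEEproof}

\begin{Lemma}\label{L4}
For each $x$, the sequence $\beta_x=\kappa_x/w$ is nonnegative, nonincreasing and convex on $t\ge N$. It is zero if $N=1$. If $N\ge2$ and $x>N$, then $\delta^2\beta_x(x)>0$. For $t<N$ we have $\kappa_x(t)\ge0$, with strict inequality for all large $x$.
\end{Lemma}

\begin{IEEEproof}
The last statement follows from (\ref{kap}), since $w(t)=0$ for $t<N$. For $N\le t\le x$,
\[
\beta_x(t)=\sum_{j=1}^{x-t}e_j(t),\qquad e_j(t)=r(t)\cdots r(t+j-1)\,w(x+1-j)+(r(t)-1)\Wb(x).
\]
For $N=1$, each summand is $\gamma q_1^x-\gamma q_1^x=0$, where $\gamma=\gamma_1$. In general, products of nonnegative nonincreasing convex sequences are convex, so each $e_j$ is convex by Lemma~\ref{L3}. For $N<t<x$, it follows that
\begin{align*}
\delta^2\beta_x(t)&\ge e_{x-t+1}(t-1)-e_{x-t}(t+1)\\
&=\big(r(t-1)-r(x)\big)w(x)+\big(r(t-1)-r(t+1)\big)\Wb(x)\ge0 .
\end{align*}
At $t=x>N$,
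\[
\delta^2\beta_x(x)=\beta_x(x-1)=r(x-1)\Wb(x-1)-\Wb(x)=\sum_{j\ge x}\big(r(x-1)-r(j)\big)w(j),
\]
which is nonnegative, and positive if $N\ge2$. Finally, $\beta_x(t)=0$ for $t\ge x$. So $\beta_x$ is convex and eventually zero, hence nonnegative and nonincreasing.
\end{IEEEproof}

Call $f$ a \emph{valley sequence} if there are no indices $i<j<k$ with $f(i)\le0$, $f(j)\ge0$ and $f(k)\le0$. This property survives shifts, reflection, restriction and multiplication by a positive sequence. Call a sequence on $\mathbb Z$ \emph{tame} if it decays geometrically at $+\infty$ and grows at most polynomially at $-\infty$.

\begin{Lemma}\label{L5}
(a) If $f$ is a tame valley sequence, so are $\ell\mapsto\sum_{j>\ell}f(j)$ and $\ell\mapsto\sum_{j\ge0}q^jf(\ell-j)$ for $0\le q<1$.

(b) If $f(\ell)$, $\ell\ge0$, is a geometrically decaying valley sequence, then $m\mapsto\sum_\ell\binom\ell mf(\ell)$, $m\ge0$, is a valley sequence.
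\end{Lemma}

\begin{IEEEproof}
For $m\in\mathbb Z\cup\{-\infty\}$, let $\Sigma_m$ replace $f(\ell)$ by $\sum_{j\ge\ell}f(j)$ at every $\ell\ge m$ and leave the other entries unchanged. Suppose that $\Sigma_mf$ has a forbidden triple $i<j<k$. If $k\ge m$, the sum of $f$ over $[k,\infty)$ is at most 0. If $j\ge m$, the sum over $[j,k)$ is at least 0. If $i\ge m$, the sum over $[i,j)$ is at most 0. Each such block contains an entry that satisfies the same inequality, so $f$ has a forbidden triple too. Hence $\Sigma_m$ preserves the valley property.

Taking $m=-\infty$ gives the first part of (a). The second follows by reflection, since for $q>0$ the sum equals $q^\ell\sum_{j\le\ell}q^{-j}f(j)$. Both operations preserve tameness. For (b), apply $\Sigma_0,\Sigma_1,\dots$ in turn. After $\Sigma_m$, the entry at $\ell\ge m$ is $\sum_{j\ge\ell}\binom{j-\ell+m}mf(j)$. In particular, the entry at $m$ is $\sum_j\binom jmf(j)$, and later steps do not change it.
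\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T2}]
By (\ref{law}),
\begin{equation}\label{J}
J(c,p)=\frac{\sum_tg_c(t)\nu(t)}{\sum_tg_c(t)w(t)},\qquad
\nu(t)=\psi(t)w(t)+\sum_{x\ge1}\big(\psi(x+1)-\psi(x)\big)\kappa_x(t),
\end{equation}
where the first term of $\nu$ is zero for $t<N$. The sequence $\nu$ is tame, because $w$ decays geometrically and $\psi$ has polynomial growth. By Lemma~\ref{L4}, $\nu(t)>0$ for $t<N$. On $t\ge N$, the ratio $\nu/w$ is strictly convex if $N\ge2$ and strictly increasing if $N=1$. Consequently,
\begin{equation}\label{val}
f=\nu-vw\ \text{ is a tame valley sequence for every real }v.
\end{equation}

\emph{Step 1: dependence on the size.} We have
\[
h_c\big(J(c,p)-v\big)=\sum_{\ell\ge0}\binom\ell c\,\E f(\ell-R).
\]
Since $R$ is a constant plus a sum of independent geometric variables, Lemma~\ref{L5} shows that this is a valley sequence in $c$. Choosing $v=J(c+1,p)$ proves (i).

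\emph{Step 2: dependence on the arrival probability.} Fix $c$ and $p_0$. Take $v=J(c,p_0)$ and $f_0(\ell)=\E f(\ell-R_0)$. Then
\[
h_c\big(J(c,p)-v\big)=p\,\Phi(1-p),\qquad \Phi(s)=\sum_{j\ge0}a_js^j,\qquad a_j=\sum_\ell\binom{\ell+j}cf_0(\ell).
\]
The number $a_j$ is obtained by applying the tail sum of Lemma~\ref{L5}(a) to $f_0$ a total of $c+1$ times and evaluating at $-1-j$. So $(a_j)$ is a valley sequence of at most polynomial growth. Let $s_0=1-p_0$. The Taylor coefficients of $\Phi$ at $s_0$ also form a valley sequence. This is immediate for $s_0=0$, and otherwise follows from Lemma~\ref{L5}(b) and
\[
s_0^m\Phi^{(m)}(s_0)/m!=\sum_j\binom jma_js_0^j .
\]
If $\partial_pJ(c,p_0)=0$, then $\Phi(s_0)=\Phi'(s_0)=0$. The valley property forces $\Phi''(s_0)>0$, that is, $\partial_p^2J(c,p_0)>0$. Thus $\partial_pJ$ has at most one zero in $(0,1]$, and can change sign only from negative to positive.

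By (\ref{occ}), $\Pr\{\Delta=x\}\le1/\E Y_n\le p$, so $J(c,p)\to\infty$ as $p\to0$. This proves the existence of $p_c$. It also shows that $p\le p_c$ if and only if $\partial_pJ(c,p)\le0$.

\emph{Step 3: size one.} If $c=1$, every packet finds the servers empty. Then $D_{n+1,N}-D_{n,N}$ is distributed as $L$ and is independent of $V_n$. By (\ref{occ}), $\Delta$ is the sum of a copy of $T$ and an independent variable with probabilities $\Pr\{L>j\}/\E L$, $j\ge0$. Let $L_0=T+R_0$. By Lemma~\ref{L3} for $M$ servers, $L_0$ has log-concave probabilities, and hence a log-concave tail. So $\Pr\{L_0+G>j\}/\Pr\{L_0>j\}$ is nondecreasing in $j$. This likelihood ratio ordering gives $J(1,p)\ge J(1,1)$, and therefore $p_1=1$.

\emph{Step 4: the link between size and arrival probability.} Let $G'$ be an independent copy of $G$. Define $\tilde g_c$, $\tilde h_c$ and $\tilde J$ by (\ref{gh}) and (\ref{J}) with $R+G'$ in place of $R$. For $c\ge1$,
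\begin{equation}\label{id}
\tilde g_c=g_c+z\,\tilde g_{c-1},\qquad \partial_pg_c=-p^{-2}\,\tilde g_{c-1}.
\end{equation}
The first identity follows from $\tilde g_c(t)=pg_c(t)+(1-p)\tilde g_c(t+1)$ and Pascal's rule. The second follows from
\[
\frac{d}{dp}\E B(G)=-\sum_{j\ge0}(j+1)(1-p)^j\big[B(j+1)-B(j)\big],
\]
valid for $B$ of polynomial growth, and from $\Pr\{G+G'=j\}=(j+1)p^2(1-p)^j$. For $c\ge2$, differentiating (\ref{J}) and using both identities gives
\begin{equation}\label{key}
\partial_pJ(c,p)=\frac{\tilde h_{c-1}}{p^2h_c}\big(J(c,p)-\tilde J(c-1,p)\big)
=\frac{\tilde h_{c-1}\tilde h_c}{p^2h_c^2}\big(\tilde J(c,p)-\tilde J(c-1,p)\big).
\end{equation}
Step 1 applies to $\tilde J$. Hence, for each $p$, the sizes with $p\le p_c$ form an initial segment of the positive integers. This completes (ii). At $p=1$ we have $\tilde J=J$. So for $c\ge2$, $p_c=1$ if and only if $J(c,1)\le J(c-1,1)$, which is equivalent to $c\le k^*$. This proves (iii).

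\emph{Step 5: the joint optimum.} Apply the first identity in (\ref{id}) to $R_0$ and $R_0+G$, and display the dependence on $p$:
\begin{equation}\label{mix}
g_c(t;p)=g_c(t;1)+z\,g_{c-1}(t;p).
\end{equation}
For $p<1$ and $c\ge2$, this makes $J(c,p)$ a weighted mean of $J(c,1)$ and $J(c-1,p)$ with positive weights. Since $J(1,p)>J(1,1)$, induction gives the inequality in (iv). If $M=N$, then $g_c(t;1)=0$ for $t<c-d$. As $\kappa_x\ge0$, we get $J(c,1)\ge\psi(c-d)$ for $c>d$, so $k^*$ is finite.
\end{IEEEproof}

Threshold costs are not convex, but the same argument gives a weak form of unimodality for them.

\begin{Corollary}\label{C1}
For each $x$, the violation probability $\Pr\{\Delta>x\}$ is quasi-convex in $c$ for fixed $p$, and in $p$ for fixed $c$. That is, its value at an intermediate point is at most the larger of its values at the two endpoints.
\end{Corollary}

\begin{IEEEproof}
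For $x<N$ the probability is 1. For $x\ge N$ and $\epsilon>0$, replace $\nu$ in (\ref{J}) by
\[
K_x(t)+\epsilon\big(|t-x|\,w(t)+\mathbf 1\{t<N\}\big).
\]
By Lemma~\ref{L4}, this is positive for $t<N$. Its ratio to $w$ is strictly decreasing on $[N,x]$ and strictly increasing on $[x,\infty)$. So (\ref{val}) holds. Step 1 and the first paragraph of Step 2 use only (\ref{val}), and they give quasi-convexity of the perturbed ratio. Now let $\epsilon\to0$.
\end{IEEEproof}

\section{Magnitude of the Critical Size}\label{s5}

In this section the cost is $\psi(x)=x$ and $M=N$, so acknowledgments have the constant delay $d$. Put
\[
\tau=\E T+d,\qquad \sigma_i^2=q_i/\gamma_i^2,\qquad \sigma^2=\sum\nolimits_{i=1}^N\sigma_i^2 .
\]
Let $\phi$ and $Q$ be the standard normal density and tail. For $\theta>0$ and $y=\theta/\sqrt2$, define
\begin{equation}\label{F}
F(\theta)=\sqrt2\left[y+(1+y^2)\phi(y)+\left(y^{-1}-2y-y^3\right)Q(y)\right].
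\end{equation}
The second derivative of the bracket in $y$ is $6(\phi-yQ)+2y^{-2}\phi+2y^{-3}Q>0$, and $F$ diverges at $0$ and at $\infty$. So $F$ has a unique minimizer $\theta^*$. Numerically, $\theta^*\approx1.043$ and $F(\theta^*)\approx1.537$.

\begin{Theorem}\label{T3}
Let $\psi(x)=x$ and $M=N$.

(i) For all $N$, $\gamma_1,\dots,\gamma_N$ and $d$,
\begin{equation}
\frac18\cdot\frac{\tau}{1+\sigma}\le k^*\le31\cdot\frac{\tau}{1+\sigma}.
\end{equation}

(ii) Along any sequence of systems with $\sigma\to\infty$ and $\max_i\sigma_i/\sigma\to0$, with arbitrary delays,
\begin{equation}
k^*\sim\theta^*\tau/\sigma,\qquad \Db(k^*,1)=\E T+\big(F(\theta^*)+o(1)\big)\sigma .
\end{equation}

(iii) For a fixed forward path, $\Db(\infty,\cdot)$ has a unique minimizer $p_\infty$ in $(0,\min_{i\le N}\gamma_i)$, and $k^*\sim p_\infty\tau$ as $d\to\infty$.
\end{Theorem}

\begin{IEEEproof}
(i) We first bound the optimal age. Take $p=1/(2+2\sigma)$. Since $1/\gamma_i\le1+\sigma_i$, we have $p/\gamma_i\le1/2$. Let $\E_p$ denote expectation after weighting by $(1-p)^{-T}$ and normalizing. By (\ref{inf}),
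\[
\Db(\infty,p)\le\E_pT+\E_p(U-T)^++z .
\]
Here $z=1+2\sigma$ and $\E_pT-\E T=\sum_ip\sigma_i^2/(1-p/\gamma_i)\le\sigma$. The weighting increases $T$ stochastically, so $\E_p(U-T)^+\le\E(U-T)^+\le\sigma$. Theorem~\ref{T2}(iv) now gives
\begin{equation}\label{up}
\Db(k^*,1)\le\E T+1+4\sigma .
\end{equation}

For the rest of the proof the source is saturated, so $L=T+d$ and $g_c(t)=\binom{t+d}c$. By (\ref{occ}) and stationarity,
\[
\Db(c,1)\,\E Y_n=\E\left[\binom{P_n}2-\binom{V_n}2\right]=\E\left[Y_nV_n+\binom{Y_n}2\right].
\]
The system time $V_n$ is at least the sum of the packet's own forward service times, which are independent of $Y_n$. Also $c\,\E Y_n\ge\tau$ by (\ref{con}). Jensen's inequality gives $\Db(c,1)\ge\E T+(\tau/c-1)/2$. Together with (\ref{up}), this yields $\tau/k^*\le3+8\sigma$, which implies the lower bound.

For the upper bound, let $m_c=\E[L\binom Lc]/h_c$. Clearly $m_c\ge c$. Since $\kappa_x\ge0$, (\ref{law}) gives $\Db(c,1)\ge m_c-d$, so $m_{k^*}-\tau\le1+4\sigma$. For a convex sequence $B$ of polynomial growth,
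\[
\operatorname{Cov}(S_i,B(S_i))=\sum_{k\ge1}kq_i^k\big[B(k+1)-B(k)\big]\ge\sigma_i^2\,\E\big[B(S_i+1)-B(S_i)\big],
\]
because $kq_i^k/\sigma_i^2$ is the size-biased distribution of $S_i$. Apply this to $\binom Lc$, conditionally on the other service times, and sum over $i$. We obtain $(m_c-\tau)h_c\ge\sigma^2h_{c-1}$. The identity $c\binom Lc=(L-c+1)\binom L{c-1}$ shows that $m_{c-1}\le m_c$ and $ch_c\le m_{c-1}h_{c-1}$. Therefore $c\sigma^2\le m_c(m_c-\tau)$. Adding $c\le m_c$ and taking $c=k^*$ gives
\[
k^*(1+\sigma^2)\le(\tau+1+4\sigma)(2+4\sigma)\le5\tau(2+4\sigma),
\]
where we used $\sigma\le\sum_i\sigma_i\le\tau-1/2$. Finally, $(2+4\sigma)(1+\sigma)\le(3+\sqrt{10})(1+\sigma^2)$ and $5(3+\sqrt{10})<31$.

(ii) Since $\sigma^2\le\tau\max_i\sigma_i$, we have $\tau/\sigma\to\infty$. The second derivative of $\log\E e^{bT}$ is $\sum_iq_ie^b/(1-q_ie^b)^2$. Since $q_i/\gamma_i\le\sigma_i=o(\sigma)$, it equals $\sigma^2(1+o(1))$ uniformly for $b=O(1/\sigma)$. Let $t_0=\lfloor\E T\rfloor$. Then the moment generating function of $(T-t_0)/\sigma$ converges everywhere to the standard normal one.

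Choose sizes with $c\sigma/\tau\to\theta\in(0,\infty)$. On the support of $g_c$, the ratio
\begin{equation}\label{rat}
g_c(t+1)/g_c(t)=\big(1-c/(t+d+1)\big)^{-1}
\end{equation}
is nonincreasing. It equals $1+(\theta+o(1))/\sigma$ uniformly for $t-t_0=O(\sigma)$. With $\xi=(t-t_0)/\sigma$, it follows that $g_c(t)/g_c(t_0)=e^{\theta\xi}+o(1)$ for bounded $\xi$, and that eventually this quotient is at most $1+e^{2\theta\xi}$ for all $t$. The same holds for $c\pm1$, and $g_{c\pm1}(t_0)/g_c(t_0)\sim(\sigma/\theta)^{\pm1}$. These bounds give uniform integrability in (\ref{mean}). For independent standard normal variables $\xi,\xi'$, we get
\[
\frac{\Db(c,1)-\E T}{\sigma}\to e^{-\theta^2/2}\,\E\left[\max(\xi,\xi')e^{\theta\xi}+\frac{e^{\theta\min(\xi,\xi')}}\theta-\frac\theta2\big((\xi'-\xi)^+\big)^2e^{\theta\xi}\right].
\]
The weight $e^{\theta\xi-\theta^2/2}$ shifts the mean of $\xi$ to $\theta$. So the limit equals
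\[
\theta+\sqrt2\,\E(\xi-y)^++\frac2\theta Q(y)-\theta\,\E\big((\xi-y)^+\big)^2=F(\theta).
\]
By (i), $k^*\sigma/\tau$ eventually stays in a compact subset of $(0,\infty)$. By optimality, each of its limit points minimizes $F$. Both assertions follow.

(iii) Let $c/d\to\lambda\in(0,\min_{i\le N}\gamma_i)$. By (\ref{rat}), $g_c(t)/g_c(0)\to(1-\lambda)^{-t}$, and for $t\ge0$ this quotient is at most $(1-c/(d+1))^{-t}$. The same holds for $c\pm1$, and $g_{c\pm1}(0)/g_c(0)\to((1-\lambda)/\lambda)^{\pm1}$. Dominated convergence in (\ref{mean}) gives $\Db(c,1)\to\Db(\infty,\lambda)$.

By Theorem~\ref{T2}(i), this limit is quasi-convex in $\lambda$. By (\ref{inf}), it is analytic and diverges as $\lambda\to0$. It is at least $\E_\lambda T$ because $\kappa_x\ge0$, so it also diverges at the right endpoint. Hence it has a unique minimizer $p_\infty$. For small $\epsilon>0$ and large $d$, the size $\lfloor p_\infty d\rfloor$ is strictly better than both sizes $\lfloor(p_\infty\pm\epsilon)d\rfloor$. By unimodality, $k^*$ lies between the latter two.
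\end{IEEEproof}

For $N$ identical servers with fixed $\gamma$ and $d=0$, part (ii) gives $c^*\sim\theta^*\sqrt{N/(1-\gamma)}$. The bandwidth--delay product $\gamma\tau$, which is the usual rule for sizing a window, equals $N$ here.

\section{Numerical Examples}\label{s6}

We first return to the $Ber/Geo/1/c$ queue, with service parameter $\gamma=1-q$. The bracket in (\ref{mean2}) equals $tw(t)$ for $t\ge1$, $1/\gamma$ for $t=0$, and $1$ for $t<0$. At $p=1$ we get $h_k=q^{k-1}/\gamma^k$ and $\Db(k,1)=(k+1)/\gamma-1$ for $k\ge1$. For $c=0$, the right side of (\ref{mean2}) is $2/\gamma+z$, and $h_0=1$. Iterating (\ref{mix}) gives, for $p<1$,
\begin{equation}\label{one}
\Db(c,p)=\frac{q(2+\gamma/p)+\sum_{k=1}^c(k+1)\eta^k}{\gamma\left(q+\sum_{k=1}^c\eta^k\right)}-1,\qquad \eta=\frac{pq}{(1-p)\gamma}.
\end{equation}
For $c=1$, and for $c\to\infty$ with $p<\gamma$, this reduces to the formulas in \cite{zx}. We note three consequences.

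(i) Here $k^*=1$. Over the full range $0<p\le1$, the critical size for the average AoI is therefore $c^*=2$ for every $\gamma$.

(ii) Suppose instead that the load is restricted to $p/\gamma\le1$. Substituting $\gamma/p=\gamma+q/\eta$ in (\ref{one}), the derivative at $\eta=1$ has the sign of $1-q(1+q)^2$ for $c=2$, and the sign of $2-q^2>0$ for $c=3$. By Theorem~\ref{T2}(ii), the critical size is 3 if $(1-\gamma)(2-\gamma)^2\ge1$, that is, if $\gamma\le0.534\ldots$, and is 2 otherwise.

(iii) Paper \cite{zx} also suggested that sizes 1 and $\infty$ bound the AoI of every size from both sides. The upper bound holds for the mean and for each violation probability, by Theorem~\ref{T2}(i) and Corollary~\ref{C1}. The lower bound fails. For $\gamma=1/2$ and $p=1/4$, (\ref{one}) gives $27/5$, $91/17$ and $11/2$ for $c=1$, $2$ and $\infty$, so size 2 is better than both extremes.

Table~\ref{tab} evaluates (\ref{mean2}) for four systems. In these examples the critical size rises above 2 with three hops, or with a long acknowledgment delay.

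\begin{table}[h]
\renewcommand{\arraystretch}{1.2}
\caption{Average AoI $\Db(c,1)$ and critical size for $M=N$ and $\gamma_i=1/2$}
\label{tab}
\centering
\begin{tabular}{cc|ccccc|c}
\hline
$N$&$d$&$c=1$&$c=2$&$c=3$&$c=4$&$c=5$&$c^*$\\
\hline
1&0&\textbf{3.000}&5.000&7.000&9.000&11.000&2\\
2&0&\textbf{6.000}&6.667&8.370&10.259&12.202&2\\
3&0&9.000&\textbf{8.984}&10.138&11.785&13.606&3\\
1&10&7.583&5.522&4.629&\textbf{4.306}&4.404&5\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{s7}

For geometric FCFS servers in series with a Bernoulli source and an end-to-end window, we have expressed the AoI distribution of every size through travel times in the empty system. Convexity of the resulting kernel makes every admissible cost unimodal in the size and in the arrival probability. Identity (\ref{key}) then places the critical size one above the largest optimal size of a saturated source. For the average AoI and a constant acknowledgment delay, this size has order $\tau/(1+\sigma)$. The optimality statements compare fixed windows and Bernoulli sources only. Adaptive policies and non-geometric service times are not covered.

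\end{document}
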